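# STANDING PRIORITY LISTS FOR PARALLEL SEARCH WITH GROWING CAPACITY

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker ranks a catalogue of independent projects with random rewards and yield times. She does so before learning which projects will be available, or when further facilities for running them in parallel will open. Projects cannot be interrupted, facilities do not close, and the discount rate is constant. We determine the exact trade-off between the fractions of the optimal value that such a list can guarantee with one facility and with up to $m$ facilities. In this worst-case sense, and for all $m$ at once, every deterministic ranking procedure is matched or bettered by a Gittins index whose delay term is truncated at a fixed horizon. With no bound on $m$, the best guarantee is about $0.788$. The ordinary Gittins index guarantees exactly $e/(e+1)\approx0.731$.

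## 1.0 Introduction

Priorities are often settled before resources are known. A laboratory ranks its proposals without knowing when a second or third team will be hired. An oil company ranks its prospects without knowing which leases it will win or when more rigs will arrive. The ranking is then used as a standing list: whenever a facility is free, it takes the highest available project not yet started.

Vishwanath [1987] gave conditions under which a single list suffices. If yield times are ordered by stochastic dominance, and rewards are ordered agreeably, then ranking by expected discounted utility gives the best order for every nondecreasing path of capacity. These conditions pass to subsets, so the list also survives the withdrawal of projects. She showed by examples that her rule can fail without such conditions. She also noted that the reservation numbers of one-at-a-time search (Gittins [1979], Weitzman [1979]) need not be optimal in parallel.

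This paper asks what is left when the conditions on the distributions are removed. How well can one list serve every capacity path and every subset of projects? How much must it give up in one-at-a-time search to be safe against an expansion of capacity?

Under a constant discount rate $\rho$, both questions have exact answers. Give a project with reward $Z$ and yield time $X$ the number

$$\frac{E[e^{-\rho X}Z]}{1-E[e^{-\rho\min(X,h)}]}.$$

The reward is counted in full, but delay is charged only up to a horizon $h$. The choice $h=\infty$ gives the Gittins index. For each $h$ and each bound $m$ on the number of facilities, we find the worst-case ratio of this list's value to that of the best adaptive nonpreemptive strategy which knows the path and the available projects.

We then show that no other deterministic method of drawing up a list does better, even one that examines the whole catalogue. For each such method, a single horizon gives guarantees at least as high for every $m$. When $m$ is unrestricted, the best horizon is about $1.55/\rho$.

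The closest earlier guarantees concern known yield times and facilities that are all open from the start. There the Gittins order earns at least $(2+\sqrt2)/4$ of the optimum on two facilities (Agnetis, Detti and Pranzo [2014]), and at least $0.8531$ on any number (Agnetis and Lidbetter [2020]).[1] These are discounted counterparts of the bound of Kawaguchi and Kyan [1986]. We show that they fail when capacity grows: the exact figures become $4/5$ and $e/(e+1)$, and truncation improves on both.

For random times, Glazebrook and Wilkinson [2000] obtain additive bounds for bandits on parallel machines when the discount rate is small. Chan and Bambos [2009] allow general decay of rewards, with a ratio that depends on the distributions. For undiscounted total completion time, Eberle, Fischer, Matuschke and Megow [2019] show that no index policy has a distribution-free guarantee. Orders fixed before the tasks or the capacity are known appear in other models (Bertsimas, Jaillet and Odoni [1990], Epstein et al. [2012]). I know of no earlier treatment of the trade-off studied here.

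Section 2 sets out the model and the theorem, and section 3 treats a single facility. The examples of section 4 prove the upper bounds and test the role of the assumptions. The guarantee is proved in section 5, and section 6 concludes.

## 2.0 The Model and the Main Result

A *catalogue* is a finite set of projects. Project $j$, if started at time $s$, occupies one facility until $s+X_j$ and then pays $Z_j$, measured in utility. The pairs $(X_j,Z_j)$ are nonnegative, finite and independent across projects, but $X_j$ and $Z_j$ may be dependent. Choose the unit of time so that $\rho=1$. We assume that $X_j$ is not almost surely zero and that

$$v_j=E[e^{-X_j}Z_j]$$

is positive and finite.

A *capacity path* $\tau$ gives the opening times of finitely many identical facilities, which then stay open. An *offer* $J$ is a nonempty subset of the catalogue, all of whose projects are to be undertaken.

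A strategy knows $J$ and $\tau$. It may react to what it has observed and may leave facilities idle. It may not interrupt a project, and it learns nothing about a project's outcome before starting it. The starting time $S_j$ is therefore independent of $(X_j,Z_j)$, and the strategy's value is

$$\sum_{j\in J}v_j\,E[e^{-S_j}].\tag{1}$$

Let $V(J,\tau)$ be the supremum of (1) over strategies.

A *standing list* $\pi$ is an ordering of the catalogue. It starts the offered projects in that order, each as soon as a facility is free. Let $U(J,\tau,\pi)$ be its value. A *procedure* $P$ assigns a standing list to each catalogue, in any deterministic way. Its *guarantee* is

$$G_m(P)=\inf \frac{U(J,\tau,\pi)}{V(J,\tau)}.$$

The infimum is over all catalogues, all offers and all paths with at most $m$ facilities, and $\pi$ is the list chosen by $P$. Thus $G_1\ge G_2\ge\cdots$, and we write $G_\infty$ for the limit.

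For $0<\theta\le1$, put $h=-\ln(1-\theta)$, with $h=\infty$ when $\theta=1$, and define

$$c(x)=1-e^{-\min(x,h)}=\min\{\theta,\,1-e^{-x}\},\qquad I_j=\frac{v_j}{E[c(X_j)]}.$$

The procedure $P_\theta$ lists projects in nonincreasing order of $I_j$, breaking ties in any way. In particular, $P_1$ is the Gittins order.[2]

We first remove the uncertainty from the problem. Call a task of known length a *job*. The *score* of a schedule that starts jobs of lengths $x_j\ge0$ at times $s_j$ is $\sum_j e^{-s_j}c(x_j)$.

**Proposition 1:** Suppose that, for every path with at most $m$ facilities and every finite sequence of jobs, starting the jobs in sequence as facilities become free scores at least $\gamma$ times as much as any other schedule of the same jobs. Then $G_m(P_\theta)\ge\gamma$.

**Proof:** Number the offered projects $1,\dots,n$ in list order and put $I_{n+1}=0$. By the independence of $S_j$ and $X_j$, the value (1) of any strategy equals

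$$\sum_{j=1}^n I_j\,E[e^{-S_j}c(X_j)]=\sum_{k=1}^n(I_k-I_{k+1})\,E\Big[\sum_{j=1}^k e^{-S_j}c(X_j)\Big].$$

Fix $k$ and a realization of the yield times. Under the list, the first $k$ starting times are unaffected by later projects. Under any other strategy, projects $1,\dots,k$ receive some feasible schedule. The hypothesis therefore applies to the inner sums. Since the coefficients $I_k-I_{k+1}$ are nonnegative, the result follows.[3] ∎

For $2\le m<\infty$, let

$$F_m(t)=(m-1)\big(1-e^{-t/(m-1)}\big).$$

For $t\ge0$, this increases with $m$ to $F_\infty(t)=t$. Define

$$r_m(\theta)=\inf_{t\ge0}\ \frac{e^t-1+\theta}{\theta e^t+F_m(t)}.\tag{2}$$

**Theorem:** In the model above, let $0<\theta\le1$.

a. $G_1(P_\theta)=\theta$, and $G_m(P_\theta)=\min\{\theta,r_m(\theta)\}$ for $2\le m\le\infty$.

b. If $P$ is any procedure with $G_1(P)=\theta$, then $G_m(P)\le G_m(P_\theta)$ for every $m$.

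A procedure with $G_1(P)=0$ has all its guarantees equal to zero. Hence every procedure is matched or bettered by some $P_\theta$, for all $m$ simultaneously.

**Corollary:** Let $2\le m\le\infty$, and read $(1-y/m)^m$ as $e^{-y}$ when $m=\infty$. The Gittins order has guarantee

$$G_m(P_1)=\frac1{1+(1-1/m)^m}.$$

The largest guarantee of any procedure is the unique root $\theta_m\in(0.7,1)$ of

$$\frac1\theta-\theta=\Big(1-\frac{2-1/\theta}{m}\Big)^m,\tag{3}$$

and $P_{\theta_m}$ attains it.

**Proof:** Take $m$ finite and put $z=e^{-t/(m-1)}$. Then $1/r_m(1)$ is the maximum of $1+(m-1)z^{m-1}(1-z)$. This occurs at $z=1-1/m$, which gives the first formula.

Since $F_m(t)\le e^t(e^t-1)$, the ratio in (2) is nonincreasing in $\theta$. The product of $\theta$ and the ratio is nondecreasing. Hence $r_m$ is nonincreasing and continuous. As $0.7<r_m(1)<1$, it has a unique fixed point, which lies in $(0.7,1)$ and maximizes $\min\{\theta,r_m(\theta)\}$.

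On that interval, $r_m(\theta)=\theta$ exactly when the convex function

$$(1-\theta^2)e^t-\theta F_m(t)-(1-\theta)$$

has minimum zero over $t\ge0$. The minimum occurs at $z^m=1/\theta-\theta$ and equals $\theta(mz-m+2)-1$. This gives (3).

For $m=\infty$, we have $1/r_\infty(1)=1+\max_t te^{-t}=1+1/e$. The minimum above occurs at $e^{-t}=1/\theta-\theta$ and equals $\theta(2-t)-1$, which again gives (3). ∎

| $m$ | 2 | 3 | 5 | $\infty$ |
|---|---|---|---|---|
| Guarantee of the Gittins order | 0.800 | 0.771 | 0.753 | 0.731 |
| Best guarantee $\theta_m$ | 0.838 | 0.817 | 0.804 | 0.788 |
| Best horizon, in units of $1/\rho$ | 1.82 | 1.70 | 1.63 | 1.55 |

## 3.0 Case m=1: A Single Facility

We show here that $G_1(P_\theta)=\theta$. By definition,

$$\theta(1-e^{-x})\le c(x)\le 1-e^{-x}.\tag{4}$$

The quantity $e^{-s}(1-e^{-x})$ is the integral of $e^{-t}$ over $[s,s+x]$. Hence jobs of total length $L$, placed in any way on a facility opening at $\tau_1$, score at most

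$$e^{-\tau_1}(1-e^{-L}).\tag{5}$$

If they are run without gaps from $\tau_1$, they score at least $\theta$ times (5). Proposition 1 gives $G_1(P_\theta)\ge\theta$.

For the reverse inequality, and for later use, consider two kinds of deterministic project.

- A *short* project has yield time $\varepsilon$ and $v=1-e^{-\varepsilon}$. A facility running short projects from time $s$ to time $t$ earns $e^{-s}-e^{-t}$.
- A *long* project has yield time $L$ and $v=w$.

Suppose one facility opens at time 0, and the offer is a long project followed in the list by $n$ short ones. Comparing with the reverse order gives

$$\frac UV\le\frac{w+e^{-L}}{1-e^{-n\varepsilon}},\tag{6}$$

which tends to $w$ as $L$ and $n$ grow. If $\varepsilon\le h$ and $w>\theta$, then $P_\theta$ does list the long project first, because its index exceeds 1 and that of a short project equals 1. Letting $w\downarrow\theta$ proves $G_1(P_\theta)\le\theta$.

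Taking $w$ small and $\varepsilon$ smaller still shows that ranking by $v_j$ alone has guarantee zero.

With one facility, then, truncation only does harm. With several, a long project started late may run on while other facilities stand idle. Truncation moves such projects forward, and the theorem measures how far this is worthwhile.

## 4.0 Examples

The first example supplies the upper bound in the theorem.

**Example 1:** Let $2\le m<\infty$ and $t>0$. One facility opens at time 0, and $m-1$ more open at time $t$. The offer consists of $m-1$ short projects with $\varepsilon=t/(m-1)$, followed in the list by one long project.

The list earns $1-e^{-t}+we^{-t}$. Starting the long project at 0 and the short ones at $t$ earns $w+e^{-t}F_m(t)$. Therefore

$$\frac UV\le\frac{e^t-1+w}{we^t+F_m(t)}.\tag{7}$$

Now let $P$ be any procedure with $G_1(P)=\theta$, and take $0<w<\theta$. Choose $L$ and $n$ so that the right side of (6) is less than $\theta$. Give $P$ a catalogue of one long project and $n+m-2$ short ones.

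The procedure cannot list $n$ short projects after the long one, since that would contradict $G_1(P)=\theta$. So it lists at least $m-1$ of them before the long one, and (7) applies to a suitable offer. Let $w\uparrow\theta$ and minimize over $t$. Together with $G_m\le G_1$, this gives

$$G_m(P)\le\min\{\theta,r_m(\theta)\}.\tag{8}$$

The next two examples bound what can be gained from more information.

**Example 2:** When the number of facilities is unrestricted, knowing the path before drawing up the list does not raise the guarantee above $\theta_\infty$.

Put $w=\theta_\infty$ and let $t$ attain $r_\infty(w)$. Take integers $K$ and $M$, put $\varepsilon=t/K$, and let $D\le T$ be multiples of $\varepsilon$. One facility opens at 0, another $M$ at $T$, and another $MK$ at $T+t$. The catalogue contains $M$ long projects of length $T$ and $2n$ short ones, where $n=T/\varepsilon+(M+1)K$. Consider any list.

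If some long project precedes the $n$th short one, offer it together with $D/\varepsilon$ short projects that follow it. Then

$$\frac UV\le\frac{w+De^{-T}}{1-e^{-D}}.$$

Otherwise, offer the first $n$ short projects and all the long ones. The list runs short projects until $T+t$. An alternative is to start the long projects at $T$ and $MK$ short ones at $T+t$. Hence

$$\frac UV\le\frac{1+Me^{-T}(1-e^{-t}+we^{-t})}{Me^{-T}\big(w+e^{-t}K(1-e^{-\varepsilon})\big)}.$$

Choosing $K$, $D$, $T$ and $M$ large, in that order, brings both bounds arbitrarily close to $\theta_\infty$.

**Example 3:** Consider deterministic strategies that may revise their priorities as events unfold, but cannot foresee new facilities.

Suppose first that the strategy never idles while a project waits, and sees which kinds of project are waiting but not how many. This covers reservation numbers that depend on the project and on the observed history. For $m=2$, the choice between (6) and (7) is made at time 0. Such a strategy therefore cannot guarantee more than $\theta_2$, and a standing list is already best in this class.

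For unrestricted $m$, it cannot guarantee more than $1-1/(2e)\approx0.816$. Put $y=e^{-1/2}$, $w=1-y/2$ and $\varepsilon=1/(2K)$. Begin with one facility, one long project and some short ones.

- If the strategy would start the long project before time $1/2$ while short ones remain, offer very many short projects and open no more facilities. It earns at most $1-y+wy+e^{-L}$, while nearly 1 is attainable.
- Otherwise, offer exactly $K$ short projects and open $K$ facilities at time $1/2$. It earns at most $1-y+wy$, while $w+yK(1-e^{-\varepsilon})$ is attainable. The latter tends to 1 as $K$ grows.

The claim follows from $1-y+wy=1-1/(2e)$.

Suppose next that the strategy knows the whole offer. It still cannot guarantee more than $\sqrt3/2$, even for $m=2$. Offer a project with unit reward and yield time $x$, where $e^{-x}=1/\sqrt3$, together with a very long project having $w=1$.

If the strategy starts the long project before time $x$, open no second facility. It earns nearly 1, against $2/\sqrt3$. Otherwise, open a second facility at $x$. It earns at most $2/\sqrt3$, against $4/3$. Both ratios are $\sqrt3/2$ in the limit.

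The last example shows that a guarantee is useful even for projects ranked by risk.

**Example 4:** Vishwanath [1987] also states her optimality theorem under a condition, (B.3)′, in which each yield time is a mean preserving spread of the next. That version is not correct.

Let facilities open at times 0, 1 and 5, and let the discount factor per unit of time be $\beta=0.9$. Four projects pay 1 each. Let $X_1$ be 2 or 6 with equal probability, and let $X_2=X_3=X_4=4$. The prescribed order $(1,2,3,4)$ earns

$$\tfrac12(\beta^2+\beta^6)+\beta^5+\tfrac12\beta^4(\beta^2+3\beta^5)\approx2.108.$$

The order $(2,1,3,4)$ earns

$$\beta^4+\tfrac12\beta(\beta^2+\beta^6)+\tfrac12\beta^4(\beta^3+2\beta^4+\beta^5)\approx2.123.$$

Our theorem limits this loss. Suppose $v_1\ge\dots\ge v_n$ and each $X_j$ is a mean preserving spread of $X_{j+1}$. Since $c$ is concave, $I_1\ge\dots\ge I_n$ for every $\theta$. Her order therefore earns at least the fraction $\theta_m$ of the optimum.

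## 5.0 Proof of the Guarantee

Fix $2\le m<\infty$ and $\theta$. Write $F=F_m$ and $R=1/\min\{\theta,r_m(\theta)\}$. We use three properties of $R$:

$$R\theta\ge1,\qquad \theta e^t+F(t)\le R(e^t-1+\theta)\quad(t\ge0),\qquad R\ge\tfrac76.\tag{9}$$

The first two hold by definition. The third follows from the first when $\theta\le6/7$. When $\theta>6/7$, take $t=\ln2$ in the second. Since $F(\ln2)\ge1/2$, we obtain

$$R\ge\frac{2\theta+1/2}{1+\theta}\ge\frac{31}{26}>\frac76.$$

The proof proceeds through three lemmas.[4] An *arrangement* consists of exactly $m$ facilities with the following properties.

- Facility $i$ opens at a time $-t_i\le0$. We write $a_i=e^{t_i}$.
- It runs a finite string of jobs, without gaps, from its opening.
- Every job starts at or before time 0, and every string ends at or after time 0. An empty string is allowed when $t_i=0$.

Let $A$ be the score of the arrangement. Let $\Omega$ be the supremum of the scores of all schedules of the same jobs on the same facilities.

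**Lemma 1:** If $\Omega\le RA$ for every arrangement, then $G_m(P_\theta)\ge1/R$.

**Proof:** Start a sequence of jobs in order as facilities become free. Move the origin of time to the start of the last job, which multiplies all scores by a common factor. All jobs now start by time 0.

The last job took the earliest free facility. Hence every used facility is busy from its opening until at least time 0, and every unused facility opens at or after time 0. Open the unused facilities at 0, and add others at 0 until there are $m$. This does not change the score of the sequence and cannot lower the best score. The result is an arrangement, so Proposition 1 applies. ∎

The next lemma explains the truncation. The part of a job beyond the horizon can be exchanged for a later opening of its facility.

**Lemma 2:** For every arrangement there is another, with all lengths at most $h$, for which $RA-\Omega$ is no larger.

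**Proof:** Suppose a job on facility $i$ has length $x>h$ and starts at $s\le0$. Put $d=\min\{x-h,-s\}$. Delay by $d$ the opening of the facility, this job, and all its predecessors on the facility. Shorten the job to length $h$.

If $d=x-h$, the job ends when it did before, and its successors are unaffected. If $d=-s<x-h$, the job originally ended after time 0 and so had no successors. It now runs from 0 to $h$. In either case we again have an arrangement.

Let $Q$ be the original score of the job and its predecessors. By (4), the predecessors score at least $\theta(a_i-e^{-s})$. The job itself scores $\theta e^{-s}$. Thus $Q\ge\theta a_i$. Since $c(x)=c(h)$, the change lowers $A$ by exactly $(1-e^{-d})Q$.

Now take any schedule for the original jobs and facilities. Shorten the same job, which leaves the score unchanged, and delay everything on facility $i$ by $d$. By (5), that facility scored at most $a_i$. Hence $\Omega$ falls by at most $(1-e^{-d})a_i$.

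As $RQ\ge R\theta a_i\ge a_i$, the quantity $RA-\Omega$ does not increase. The number of jobs longer than $h$ has fallen by one, and repetition proves the lemma. ∎

**Lemma 3:** Let $t_i,\sigma_i\ge0$ for $1\le i\le m$, with $\sum_i\sigma_i=\sum_it_i$, and put $a_i=e^{t_i}$. Let $K_1,\dots,K_m$ be disjoint, possibly empty, sets with union $\{1,\dots,m\}$. If $1-\theta\le q_k\le1$ for all $k$, then

$$\sum_i a_i\Big(1-e^{-\sigma_i}\prod_{k\in K_i}q_k\Big)\le R\sum_i(a_i-q_i).\tag{10}$$

**Proof:** Both sides are affine in each $q_k$ separately. We may therefore assume that every $q_k$ is $1-\theta$ or 1. Let $n_i$ count the $k\in K_i$ with $q_k=1-\theta$, and put $d_i=t_i-\sigma_i$. Then $\sum_id_i=0$, and (10) becomes

$$\sum_i\big(a_i-e^{d_i}(1-\theta)^{n_i}\big)\le R\sum_i(a_i-1+n_i\theta),\tag{11}$$

with $0^0=1$. If every $n_i$ is zero, this follows from $e^{d_i}\ge1+d_i$ and $R\ge1$.

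Otherwise, let $H=\{i:n_i\ge1\}$. At most $m-1$ indices lie outside $H$. Pad their values $d_i$ with zeros to obtain $m-1$ numbers. Jensen's inequality gives

$$\sum_{i\notin H}(1-e^{d_i})\le F\Big(-\sum_{i\notin H}d_i\Big)=F\Big(\sum_{i\in H}d_i\Big)\le\sum_{i\in H}F(d_i^+),$$

where $d^+=\max(d,0)$. The last step holds because $F$ is increasing on the real line and subadditive on $[0,\infty)$.

For $i\notin H$ we also have $a_i-1\le R(a_i-1)$. To prove (11), it therefore suffices to show for each $i\in H$, dropping the subscript, that

$$a-e^d(1-\theta)^n+F(d^+)\le R(a-1+n\theta).\tag{12}$$

If $d\le0$, the left side is at most $a$, and $a\le R(a-1)+R\theta$ by (9).

If $d>0$, put $z=e^d$, so that $1<z\le a$. Since $a-z\le R(a-z)$, it is enough to prove

$$z\big(1-(1-\theta)^n\big)+F(\ln z)\le R(z-1+n\theta).$$

For $n=1$, this is the second property in (9). For $n\ge2$, the left side is at most $z+\ln z$. The tangent to the logarithm at 6 gives

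$$z+\ln z\le\tfrac76(z-1)+\ln6+\tfrac16<\tfrac76(z-1)+2\le R(z-1+n\theta),$$

where the last step uses (9) again. This proves (12) and the lemma. ∎

**Proof of the Theorem:** We show that $\Omega\le RA$ for every arrangement. By Lemma 2, we may assume that all lengths are at most $h$. Then $c(x)=1-e^{-x}$ for every job.

Let string $i$ end at time $y_i$. Its last job, if any, starts by time 0, so $0\le y_i\le h$. Put $q_i=e^{-y_i}\in[1-\theta,1]$. The scores along each string telescope, giving

$$A=\sum_i(a_i-q_i).$$

Take any other schedule of these jobs. Put $k$ in $K_i$ if this schedule assigns the last job of string $k$ to facility $i$. Indices of empty strings may be assigned arbitrarily. The total length on facility $i$ is then

$$\sigma_i+\sum_{k\in K_i}y_k$$

for some $\sigma_i\ge0$. All the jobs together have length $\sum_i(t_i+y_i)$, so $\sum_i\sigma_i=\sum_it_i$. By (5), the schedule scores at most the left side of (10). Lemma 3 gives $\Omega\le RA$.

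By Lemma 1,

$$G_m(P_\theta)\ge\min\{\theta,r_m(\theta)\}.$$

Section 3 showed that $G_1(P_\theta)=\theta$, so (8) applied to $P_\theta$ gives equality. This is part (a). Applying (8) to an arbitrary procedure gives part (b). Finally, $G_\infty=\inf_mG_m$ and $r_\infty=\inf_mr_m$, so both parts extend to $m=\infty$. ∎

## 6.0 Conclusions

When independent projects are discounted at a constant rate and run without interruption, one list secures more than $78.7$ percent of the optimal value for every offer and every nondecreasing capacity path. No ordering of the distributions is needed. The choice among all deterministic ranking procedures reduces, in terms of their guarantees, to the choice of a horizon. A longer horizon protects against capacity staying scarce, and a shorter one protects against its expansion.

Several questions remain open. If the offer is known and only the path is not, the best deterministic guarantee for $m\ge2$ lies between $\theta_m$ and $\sqrt3/2$, and we have not determined it. The upper bounds do not cover lotteries over lists. The proof also relies on a delay multiplying all later values by the same factor, so the time-varying discount rates allowed by Vishwanath would need a different argument.

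## Footnotes

[1] These results are stated for jobs that may destroy their machine. A job's probability of success plays the part of $e^{-\rho X}$. The equivalence with discounting is shown by Agnetis, Detti, Pranzo and Sodhi [2009].

[2] If the rewards have a common mean and are independent of the yield times, the Gittins order is also the order of highest expected utility. The guarantee for $P_1$ then applies to Vishwanath's rule with no ordering of yield times. In general the two orders differ.

[3] Summation by parts over the initial segments of a list is used by Schwiegelshohn [2011] and by Agnetis and Lidbetter [2020]. Making a job's weight depend on its realized length, so that a deterministic bound applies to each realization, is a device of Jäger and Skutella [2018].

[4] Cutting the jobs at a common time and moving the remaining pieces to extreme lengths adapts the arguments of Schwiegelshohn and of Agnetis and Lidbetter. Forcing a rule to choose between two kinds of project, as in Example 1, follows the approach of Eberle et al. [2019]. Lemma 2, and the treatment of unequal opening times in Lemma 3, are the additional steps needed here.
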